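\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\lp}{\operatorname{lp}}
\newcommand{\CPwL}{\mathrm{CPwL}}
\newcommand{\poly}{\mathrm{poly}}

\title{Exact linear-programming realization\\ of convex refinement iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

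\maketitle

\begin{abstract}
We consider refinement operators on $\R^d$,
\[
(Vg)(x)=\sum_{j\in\Z^d}c_j\,g(Ax-j),
\]
with a finite real mask and an expansive integer dilation. Let $g$ be a compactly supported
continuous piecewise linear seed with rational knots. We prove that whenever $V^ng$ is convex on a
fixed rational polytope, it is exactly the value function of a linear program of size polynomial in
$n$. No symmetry, smoothness, or convergence of the scheme is assumed.

This follows from a general principle in fixed dimension. A convex piecewise linear function with
coefficients of polynomial bit length and polynomially many crease directions has a polynomial-size
linear program if it can be evaluated in logarithmic space. In one variable the condition on
directions is vacuous. Hence a superpolynomial extension complexity bound for polygons with
coordinates of polynomial bit length and polynomial-time membership would imply
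$\mathsf P\not\subset\mathsf L/\poly$. The programs have real coefficients, and we prove their
existence without giving an efficient construction.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Refinement turns a fixed amount of data into functions with exponentially many affine pieces. Exact
realization theory asks which computational models can exploit this. Daubechies et
al.~\cite{refinable} showed that the $n$th iterate of a scalar binary scheme is a ReLU network of
fixed width and depth $O(n)$. Gantumur~\cite{tensor} reached the planar tensor-product case by
transporting the residual on a torus, building on the loop controllers of~\cite{loop}. All expansive
lattice dilations are now covered by~\cite{lattice}.

Convex iterates, such as the control polygons of a convexity-preserving subdivision scheme, raise a
further question. A network evaluates such a function but hides its convexity, so it cannot simply
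be inserted into a convex optimization problem. The convex counterpart of a network is a formula
\begin{equation}\label{eq:lp}
f(x)=\min\{y:\ (x,y,v)\in\Pi\ \text{for some }v\},\qquad x\in\Omega,
\end{equation}
where $\Pi$ is a polyhedron given by linear equations and $r$ linear inequalities with real
coefficients. We write $\lp(f)$ for the least such $r$. Apart from the inequalities describing
$\Omega$ and an additive constant, this is the extension complexity of the epigraph of $f$. Does the
exponential compression of refinement iterates survive in this model?

The question is already nontrivial for the binary mask with symbol $\frac12(1+z)^2(p+(1-p)z)$,
$0<p<1$, and the hat function $g$ on $[0,2]$. Here $V^ng$ is convex on $[0,1]$. Its slope jumps at
$k2^{-n}$ by $p^{n-\sigma(k)}(1-p)^{\sigma(k)}$, where $\sigma$ is the binary digit sum. The direct
routes from networks do not give a small program. In an input-convex ReLU network~\cite{icnn}, each
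unit rectifies a convex function and so adds at most two breakpoints on a line. The example therefore
needs at least $(2^n-1)/2$ such units. An unrestricted network gives a \emph{difference} of two small
linear programs~\cite{HL}; see also~\cite{BHKL}.

Results on low-dimensional polytopes do not settle the question either. Ben-Tal and
Nemirovski~\cite{BN} gave formulations of logarithmic size for regular polygons. Their method and its
extensions~\cite{KP,cyclic} use reflection symmetry at every scale. A general $N$-gon has extension
complexity $O(N^{2/3})$~\cite{Shitov}, and some lattice $N$-gons with $O(\log N)$-bit coordinates
require at least $c\sqrt{N/\log N}$ inequalities~\cite{FRT}. For $N=2^n$, both bounds are
exponential. We show that a computational hypothesis can take the place of symmetry, and that
refinement supplies this hypothesis.

\subsection{Main theorems}

Let $A\in\Z^{d\times d}$ have all eigenvalues of modulus greater than one, and let $(c_j)$ and
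$(w_k)$ be finitely supported real sequences on $\Z^d$. Put
\begin{equation}\label{eq:fn}
(Vg)(x)=\sum_j c_j\,g(Ax-j),\qquad f_n(x)=\sum_k w_k\,(V^ng)(x-k).
\end{equation}
The case $w=\delta_0$ is the iterate itself. If $g$ is a lattice hat function, then $f_n$ is the
$n$th control net obtained by subdividing the data $w$. A continuous piecewise linear ($\CPwL$) seed
has \emph{rational knots} if it vanishes outside a cube and is affine on the simplices of a
triangulation of that cube with rational vertices. Its values may be arbitrary reals. All domains
below are full-dimensional polytopes.

\begin{theorem}\label{thm:main}
Let $g$ be a $\CPwL$ seed with rational knots, and let $\Omega\subset\R^d$ be a rational polytope.
There is a constant $C$, depending only on $A,c,w,g,\Omega$, such that
\[
\lp(f_n|_\Omega)\le Cn^C
\]
for every $n\ge1$ for which the function $f_n$ in \eqref{eq:fn} is convex on $\Omega$.
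\end{theorem}

The underlying result does not mention refinement. A rational number is \emph{short} if it has
$\poly(n)$ bits. A sequence of maps is \emph{logspace} if, on short inputs, it can be computed in
space $O(\log n)$ with polynomial advice. Equivalently, its output bits have branching programs of
polynomial size. A \emph{crease} is a common facet of two maximal regions of affinity.

\begin{theorem}\label{thm:general}
Fix $d$. Let $f_n$ be convex $\CPwL$ functions on polytopes $\Omega_n\subset\R^d$ such that
\begin{enumerate}[label=(\roman*)]
\item the affine pieces of $f_n$ and the facet inequalities of $\Omega_n$ have short rational
coefficients;
\item the creases of $f_n$ and the facets of $\Omega_n$ have $\poly(n)$ normal directions;
\item evaluation of $f_n$ at rational points is logspace.
\end{enumerate}
Then $\lp(f_n)\le\poly(n)$.
\end{theorem}

Condition (ii) is automatic for $d=1$. This yields an obstacle to making the counting lower bound
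of~\cite{FRT} explicit.

\begin{corollary}\label{cor:polygons}
Let $P_n\subset\R^2$ be convex polygons with short rational vertices.
\begin{enumerate}[label=(\roman*)]
\item If their upper and lower boundary functions are logspace, then their extension complexity is
polynomial in $n$.
\item If their extension complexity is not polynomially bounded, and
$\{(1^n,x):x\in P_n\cap\Q^2\}$ belongs to a complexity class $\mathsf C\supseteq\mathsf P$, then
$\mathsf C\not\subset\mathsf L/\poly$.
\end{enumerate}
\end{corollary}

To our knowledge, the separation in (ii) is open even for $\mathsf C=\mathsf{EXP}$.

There is also an approximate version. Call $f$ \emph{logspace approximable} if a logspace sequence of
rational-valued maps approximates it within $2^{-n}$ at rational points.

\begin{theorem}\label{thm:approx}
Let $f$ be convex, Lipschitz, and logspace approximable on a rational polytope $\Omega\subset\R^d$.
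Assume that $d=1$, or that $f$ is strongly convex with Lipschitz gradient. Then there are functions
$\hat f_n$ with
\[
f-2^{-n}\le\hat f_n\le f\quad\text{on }\Omega,\qquad \lp(\hat f_n)\le\poly(n).
\]
Moreover, if the functions \eqref{eq:fn}, for a seed with rational knots, converge uniformly on
$\Omega$ at a geometric rate, then their limit is logspace approximable.
\end{theorem}

This applies to convex subdivision limits of the stated kinds even if no iterate is convex.

\subsection{Proof idea and scope}

By the factorization principle of Yannakakis~\cite{Yan}, we must write the slack $f-\ell$ of every
affine piece $\ell$ as a nonnegative combination of the same polynomially many nonnegative functions.
We follow the sections $\{f-\ell\le\lambda\}$ through dyadic heights $\lambda$, and give each one a
lattice center. There are too many centers to record, so we keep only the residue modulo a polynomial
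$M$. A point $x$ decodes the nearest center with that residue and computes its slack in the chart
around it. This is the role played here by the periodic residuals of~\cite{tensor,loop}.

A wrong decoding causes an error of order $\lambda$. By convexity it occurs only where the true slack
is at least of order $M\lambda$. A pointwise comparison of this kind cannot suffice, since it holds
also for the polygons of~\cite{FRT}. We need the difference of its two sides to have small
nonnegative rank. Branching programs provide this: they trace a discrepancy between two charts to a
wrong bit of the center. That bit is traced in turn to a much coarser level, where there is enough
slack to absorb it.

Several ingredients come from earlier work. Affine normalization of sections is standard in the
theory of the Monge--Amp\`ere equation~\cite{Caf}. Sharing factors between distant parts of a
polytope appears in~\cite{Shitov,KSZ}. The Boolean case of Lemma~\ref{lem:gadget} is a variant of
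Hrube\v s's use~\cite{Hrubes} of the Karchmer--Wigderson game~\cite{KW}. The multiscale absorption
argument of Section~\ref{sec:recursion} is the new step.

Our bounds are polynomial rather than linear, and we do not optimize the exponent. We make no claim
about the bit length of the coefficients of $\Pi$ or the time needed to find them.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} sets up a calculus of nonnegative kernels. Section~\ref{sec:charts}
constructs the charts, and Section~\ref{sec:recursion} uses them to factor the slack.
Section~\ref{sec:refinement} proves Theorems~\ref{thm:general} and~\ref{thm:main}.
Section~\ref{sec:further} treats polygons and limits, and shows that Theorem~\ref{thm:approx} needs a
geometric hypothesis. Section~\ref{sec:conclusions} lists open questions.

\section{Preliminaries and notation}\label{sec:prelim}

The dimension is fixed, and dependence on $n$ is usually suppressed. We use the maximum norm
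$|\cdot|$, its operator norm $\|\cdot\|$, and the cubes $Q_r=[-r,r]^d$. The indicator of a statement
$E$ is written $[E]$.

\subsection{Nonnegative kernels and linear programs}

Let $\cL$ be a set of affine functions. A \emph{kernel} is a real function on $\cL\times\Omega$. We
write $F\succeq0$ if
\[
F(\ell,x)=\sum_{i=1}^r a_i(\ell)\,b_i(x),\qquad a_i,b_i\ge0,\qquad r\le\poly(n),
\]
and $F\succeq G$ if $F-G\succeq0$. For an indexed family of such relations, the polynomial is
understood to be uniform in the index.

\begin{remark}\label{rem:rules}
We use the following rules throughout.
\begin{enumerate}[label=(\roman*)]
\item The relation $\succeq0$ is preserved by sums of polynomially many kernels, by products of two
kernels, and by multiplication with a nonnegative function of $\ell$.
\item If $\cL$ is divided into polynomially many classes, it suffices to verify the relation on each
class. In particular, a pointwise nonnegative kernel that depends on $\ell$ only through its class is
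$\succeq0$.
\item Let $r_\ell$ be affine and nonnegative on $Q_H$. If $\chi:\Omega\to\{0,1\}$, and
$\xi(x)\in Q_H$ whenever $\chi(x)=1$, then $\chi(x)\,r_\ell(\xi(x))\succeq0$. Indeed, write $\xi(x)$
as a convex combination of the $2^d$ vertices.
\end{enumerate}
\end{remark}

The next lemma is the direction of the factorization principle that we need.

\begin{lemma}[From kernels to programs]\label{lem:lp}
Suppose that $f=\sup_{\ell\in\cL}\ell$ on $\Omega$ and $f(x)-\ell(x)+\varepsilon\succeq0$, where
$\varepsilon\ge0$. Then there is $\hat f$ with $f-\varepsilon\le\hat f\le f$ and
$\lp(\hat f)\le\poly(n)$.
\end{lemma}

\begin{proof}
Write the kernel as $a(\ell)\cdot b(x)$ with $a,b\in\R_{\ge0}^r$. Let $\Pi$ consist of the points
$(x,y,v)$ with $v\ge0$ in the affine hull of $\{(x,f(x),b(x)):x\in\Omega\}$. Define $\hat f$ by
\eqref{eq:lp}, so that $\hat f\le f$. The identity $y-\ell(x)+\varepsilon=a(\ell)\cdot v$ holds on
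the whole affine hull. Hence $y\ge\ell(x)-\varepsilon$ on $\Pi$ for every $\ell$.
\end{proof}

\subsection{Logspace arithmetic}

Rationals are stored as pairs of integers, not necessarily coprime. Logspace maps are closed under a
fixed number of compositions. Comparison, iterated addition, iterated multiplication, and division
with remainder are logspace operations on integers. So is conversion from Chinese remainder
representation to binary~\cite{CDL,HAB}. The configuration graph of a logspace computation gives, for
each output bit, a branching program of polynomial size. This is an acyclic graph with one source and
two sinks, in which each inner node reads one input bit.

\subsection{The comparison gadget}

\begin{lemma}[Comparison gadget]\label{lem:gadget}
Let $q\le\poly(n)$, and let $\phi:\{0,1\}^q\to\Q\cap[0,1]$ be logspace. There is $s\le\poly(n)$,
depending only on the resource bounds for $\phi$, with the following property. For arbitrary maps
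$\zeta:\Omega\to\{0,1\}^q$, $\zeta^*:\cL\to\{0,1\}^q$, and $u:\Omega\to[-1,1]$, we have
\[
\pm\bigl(\phi(\zeta)-\phi(\zeta^*)\bigr)u\preceq s\,e,
\qquad e(\ell,x):=\sum_{i=1}^q[\zeta_i(x)\ne\zeta^*_i(\ell)].
\]
\end{lemma}

\begin{proof}
Each summand of $e$ is $\succeq0$. First let $\pi$ be a Boolean function with a branching program of
size $S$. Let $I_o(x)$ indicate that the computation on $\zeta(x)$ visits the node $o$. If the edge
$o\to o'$ is taken when bit $i$ equals $\sigma$, then
\[
[\zeta_i(x)\ne\sigma]-I_o(x)+I_{o'}(x)\ge0 .
\]
There are at most $2S$ of these functions. Sum them along the computation path of $\zeta^*(\ell)$.
The terms $I_o$ telescope to $-[\pi(\zeta)\ne\pi(\zeta^*)]$, and each bit is read at most $S$ times.
Thus $[\pi(\zeta)\ne\pi(\zeta^*)]\preceq Se$. Splitting $\cL$ according to the value of
$\pi(\zeta^*)$ gives
\begin{equation}\label{eq:boolean}
\pm\bigl(\pi(\zeta)-\pi(\zeta^*)\bigr)u\preceq[\pi(\zeta)\ne\pi(\zeta^*)]\preceq Se .
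\end{equation}

In general write $\phi=P/D$ with logspace integers $0\le P\le D$. After multiplying both by a power
of two, we may assume that $2^k\le D<2^{k+1}$, with the same $k\le\poly(n)$ for all inputs. Then
\[
\bigl(\phi(\zeta)-\phi(\zeta^*)\bigr)u
=\frac{P(\zeta)-P(\zeta^*)}{D(\zeta^*)}\,u-\frac{D(\zeta)-D(\zeta^*)}{D(\zeta^*)}\,\phi(\zeta)u .
\]
Expand the numerators in binary. Apply \eqref{eq:boolean} to each bit, with $u$ or $\phi(\zeta)u$ as
the bounded factor. The coefficients $2^j/D(\zeta^*)$ depend only on $\ell$ and sum to at most $4$.
So $s=4S$ works, where $S$ bounds the programs for all the bits.
\end{proof}

\section{Periodic charts and the slack readout}\label{sec:charts}

\subsection{Normalized sections}

Let $m\le\poly(n)$ be a positive integer. Put $T=2m$ and $\lambda_t=2^{m-t}$ for $0\le t\le T$. Let
$f$ be continuous and convex on a polytope $\Omega\subset Q_{2^{\poly(n)}}$, and set $f=+\infty$
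elsewhere. For $\ell\in\cL$ write
\[
h=f-\ell,\qquad K_t=\{x:h(x)\le\lambda_t\}.
\]
In this section and the next we assume the following.
\begin{enumerate}[label=(H\arabic*)]
\item For every $\ell\in\cL$ we have $\min_\Omega h=0$ and $K_0=\Omega$.
\item There is a logspace map $\tilde f$ on rational points, equal to $+\infty$ outside $\Omega$,
with $|\tilde f-f|\le\lambda_T/10$ on $\Omega$.
\item There are an integer constant $R\ge1$ and a set $\cB$ of polynomially many invertible short
rational matrices with the following property. For all $\ell$ and $t$, some $B_t\in\cB$ and
$z_t^*\in B_t\Z^d$ satisfy
\begin{equation}\label{eq:boxes}
z_t^*+B_tQ_1\subset K_t\subset z_t^*+B_tQ_R .
\end{equation}
\end{enumerate}
We fix these choices and call $z_t^*$ the \emph{true center}. Put $G_t=B_{t+1}^{-1}B_t$.

\begin{lemma}[Growth of sections]\label{lem:growth}
For $\mu\ge1$, $r\ge0$, and $j\le t$, we have
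\[
\{h\le\mu\lambda_t\}\subset z_t^*+B_tQ_{(2\mu-1)R},
\qquad
z_j^*+B_jQ_r\subset z_t^*+B_tQ_{(1+r)2^{t-j+1}R}.
\]
Moreover, $\|G_t\|\le4R$, $\|G_t^{-1}\|\le R$, and $|B_t^{-1}(z_{t+1}^*-z_t^*)|\le R$.
\end{lemma}

\begin{proof}
Let $h(a)=0$. If $h(x)\le\mu\lambda_t$, then $x'=a+(x-a)/\mu$ lies in $K_t$, and
$x=\mu x'-(\mu-1)a$. This proves the first inclusion. Next, an inclusion
$z+BQ_1\subset z'+B'Q_r$ implies $|B'^{-1}(z-z')|\le r$ and $\|B'^{-1}B\|\le r$. Apply this to
$K_j\subset z_t^*+B_tQ_{2^{t-j+1}R}$ and to $K_{t+1}\subset K_t$.
\end{proof}

We fix the constants
\[
\rho=16R,\qquad H=4R(\rho+R+1),\qquad \eta=\frac1{20(1+dH+R)} .
\]

\subsection{Affine models and admissible centers}

For $z\in B_t\Z^d$, let $I_{t,z}$ be the affine interpolant of $\tilde f$ at $z$ and at the $d$
points obtained by adding a column of $B_t$ to $z$. If one of these points lies outside $\Omega$, put
$I_{t,z}=0$. By (H2) and \eqref{eq:boxes}, the affine function
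\[
\beta_t(\xi)=\lambda_t^{-1}(I_{t,z_t^*}-\ell)(z_t^*+B_t\xi)
\]
has coefficients in $[-2,2]$. Round them to nearest multiples of $\eta$, and call the result
$\bar\beta_t$. There are $O(1)$ possibilities for $\bar\beta_t$. Define
\[
p_{t,z}(x)=I_{t,z}(x)-\lambda_t\bar\beta_t\bigl(B_t^{-1}(x-z)\bigr),
\qquad
r_t(\xi)=(p_{t,z_t^*}-\ell)(z_t^*+B_t\xi).
\]
Thus $p_{t,z}$ is the estimate of $\ell$ that one would make if $z$ were the true center. Since
$r_t=\lambda_t(\beta_t-\bar\beta_t)$, we have
\begin{equation}\label{eq:residual}
|r_t|\le\lambda_t/10\quad\text{on }Q_H .
\end{equation}

\begin{definition}[Admissible center]
Let $u_{t,z}(\xi)=\lambda_t^{-1}(f-p_{t,z})(z+B_t\xi)$, and define $\tilde u_{t,z}$ in the same way
with $\tilde f$ in place of $f$. The center $z$ is \emph{admissible} if
\[
-1\le\tilde u_{t,z}\le\tfrac32\ \text{ on }\{-1,0,1\}^d,
\qquad
\tilde u_{t,z}\ge3\ \text{ on }\{\xi\in\Z^d:|\xi|=8R\}.
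\]
\end{definition}

This test uses a constant number of values of $\tilde f$, but convexity makes it global.

\begin{lemma}[Localization]\label{lem:local}
The true center is admissible. If $z$ is any admissible center and $u_{t,z}(\xi)\le2$, then
$|\xi|\le\rho$ and $u_{t,z}(\xi)\ge-6\rho$.
\end{lemma}

\begin{proof}
At the true center, the tested values differ from those of $h/\lambda_t$ by at most $1/5$, unless
both are infinite. The values of $h/\lambda_t$ lie in $[0,1]$ for $\xi\in Q_1$. They exceed $4$ for
$|\xi|=8R$, by Lemma~\ref{lem:growth} with $\mu=4$.

Now let $z$ be admissible, and write $u=u_{t,z}$. Then $u\le2$ on $Q_1$, $u(0)\ge-2$, and $u>2$ at
the integer points of norm $8R$. Suppose that $u(\xi)\le2$ and $|\xi|>\rho$. Put
$\theta=8R/|\xi|<\frac12$. By convexity, $u\le2$ on $\theta\xi+(1-\theta)Q_1$. Rounding the
coordinates of $\theta\xi$ gives an integer point of norm $8R$ in this cube, a contradiction. Hence
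$|\xi|\le\rho$. Convexity on the segment from $\xi$ to $-\xi/\rho\in Q_1$ now gives
$u(\xi)\ge(\rho+1)u(0)-2\rho\ge-6\rho$.
\end{proof}

\subsection{Transition data}

For $t<T$, $z\in B_t\Z^d$, and $z'\in B_{t+1}\Z^d$, put
\[
\delta=B_t^{-1}(z'-z),\qquad \psi(\xi)=\lambda_t^{-1}(p_{t+1,z'}-p_{t,z})(z+B_t\xi).
\]
Let $\tau_t(z,z')\in\Q^{2d+1}$ list the entries of $\delta$ and the coefficients of $\psi$. A star
indicates the values at the true centers. By definition,
\begin{equation}\label{eq:true-transition}
\lambda_t\psi^*(\xi)=r_{t+1}\bigl(G_t(\xi-\delta^*)\bigr)-r_t(\xi).
\end{equation}
Lemma~\ref{lem:growth} and \eqref{eq:residual} give $|\psi^*|\le1$ on $Q_1$, and hence
$|\tau_t^*|\le R$. Round the entries of $\tau_t^*$ to nearest multiples of $\eta$. The resulting
vector $\bar\tau_t$ has $O(1)$ possible values.

Call $(z,z')$ \emph{compatible} if both centers are admissible and
$|\tau_t(z,z')-\bar\tau_t|\le\eta$. The true pair is compatible.

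\subsection{Labels and decoded centers}

Let $L=O(\log n)$ be a positive integer, to be chosen in Section~\ref{sec:recursion}, and put
\[
M=2^{L+3}(1+\rho)R .
\]
The \emph{label} of $\ell$ at level $t$ is
\[
\bigl(B_t,\ B_t^{-1}z_t^*\bmod M,\ \bar\beta_t,\ \bar\tau_t\bigr),
\]
with the last entry omitted for $t=T$. There are polynomially many labels. A kernel is \emph{local}
if it depends on $\ell$ only through its labels at two specified levels. By
Remark~\ref{rem:rules}(ii), a pointwise nonnegative local kernel is $\succeq0$.

The cells $z+B_t[-M/2,M/2)^d$, $z\in z_t^*+MB_t\Z^d$, partition $\R^d$, and this partition depends
only on the label. Let $z_t=z_t(x)$ be the center of the cell containing $x$. We call it the
\emph{decoded center}. Define the local kernels
\begin{gather*}
\xi_t=B_t^{-1}(x-z_t),\qquad y_t=f(x)-p_{t,z_t}(x),\\
\chi_t=[\,z_t\text{ is admissible and }y_t\le2\lambda_t\,],\qquad \kappa_t=1-\chi_t,\\
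\omega_t=[\,(z_t,z_{t+1})\text{ is compatible}\,].
\end{gather*}
The \emph{slack readout} is
\[
S_t=y_t+r_t(\xi_t).
\]
It is not local, because $r_t$ depends on $\ell$ itself. It equals $h$ whenever $z_t=z_t^*$.

By Lemma~\ref{lem:local}, $\chi_t=1$ implies $|\xi_t|\le\rho$ and $|y_t|\le6\rho\lambda_t$. Together
with \eqref{eq:residual} and Remark~\ref{rem:rules}(iii), this gives
\begin{equation}\label{eq:crude}
\pm\chi_tS_t\preceq7\rho\lambda_t .
\end{equation}

\begin{proposition}[Change of chart]\label{prop:chart}
With $\delta$ and $\psi$ evaluated at the decoded pair $(z_t,z_{t+1})$, we have
\begin{equation}\label{eq:change}
S_t-S_{t+1}=\lambda_t(\psi-\psi^*)(\xi_t)+\nabla r_{t+1}\cdot G_t(\delta-\delta^*).
\end{equation}
If $\omega_t=1$, then $\chi_{t+1}\le\chi_t$. If $\omega_t\chi_t=1$, then $\xi_t,\xi_{t+1}\in Q_H$.
\end{proposition}

\begin{proof}
We have $\xi_{t+1}=G_t(\xi_t-\delta)$ and $y_{t+1}=y_t-\lambda_t\psi(\xi_t)$. Substituting these
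relations and \eqref{eq:true-transition} gives \eqref{eq:change}.

Let $\omega_t=1$. Then $|\tau_t-\tau_t^*|\le2\eta$, so $|\delta|\le R+1$. Suppose that $\chi_t=1$ or
$\chi_{t+1}=1$. One of $\xi_t,\xi_{t+1}$ then lies in $Q_\rho$, and the bounds on $G_t^{\pm1}$ put
both in $Q_H$. By \eqref{eq:residual}, the $\ell^1$ norm of $G_t^\top\nabla r_{t+1}$ is at most
$R\lambda_t$. Therefore
\[
|S_t-S_{t+1}|\le2\eta(1+dH+R)\lambda_t=\lambda_t/10 .
\]
If $\chi_{t+1}=1$, it follows that $y_t\le y_{t+1}+3\lambda_t/10\le2\lambda_t$. Since $z_t$ is
admissible, $\chi_t=1$.
\end{proof}

\section{Recursive factorization of the slack}\label{sec:recursion}

Encode a center $z\in B_t\Z^d$ by the binary digits of $B_t^{-1}z$. Let $e_t(\ell,x)$ be the Hamming
distance between the codes of $z_t$ and $z_t^*$. Then $e_t\succeq0$.

The order of choices matters. We take $n$ so large that $M\le2^n$. The codes can then be given a
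common polynomial length $q$ that does not depend on $L$. Each test below is a logspace map of the
codes, the labels, and $M$, whose lengths have polynomial bounds independent of $L$. We apply
Lemma~\ref{lem:gadget} separately for each value of the relevant labels. Consequently, the factor $s$
in the next three lemmas is a polynomial in $n$ \emph{independent of $L$}. Only the number of terms
in the factorizations depends on $L$. We take $s\ge1$ large enough for all three lemmas.

\subsection{The one-step inequality}

\begin{lemma}[One-step inequality]\label{lem:step}
For $0\le t<T$, we have
\[
\chi_tS_t-\chi_{t+1}S_{t+1}\succeq\lambda_{t+1}(\kappa_{t+1}-\kappa_t)-s\lambda_t(e_t+e_{t+1}).
\]
\end{lemma}

\begin{proof}
Put $D=\chi_t(S_t-\lambda_{t+1})-\chi_{t+1}(S_{t+1}-\lambda_{t+1})$. We must bound $D$ from below by
$-s\lambda_t(e_t+e_{t+1})$.

\medskip
\noindent\emph{Incompatible pairs.}
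By \eqref{eq:crude}, we have $(1-\omega_t)D\succeq-11\rho\lambda_t(1-\omega_t)$. Compatibility is a
logspace test that the true pair passes. Lemma~\ref{lem:gadget} therefore gives
$1-\omega_t\preceq\poly(n)(e_t+e_{t+1})$.

\medskip
\noindent\emph{Compatible pairs.}
Since $\chi_{t+1}\le\chi_t$ when $\omega_t=1$, we have
\begin{equation}\label{eq:split}
\omega_tD=\omega_t\chi_t\kappa_{t+1}(S_{t+1}-\lambda_{t+1})+\omega_t\chi_t(S_t-S_{t+1}).
\end{equation}
In the first term, write
\[
S_{t+1}-\lambda_{t+1}=(y_{t+1}-2\lambda_{t+1})+\bigl(\lambda_{t+1}+r_{t+1}(\xi_{t+1})\bigr).
\]
Where $\omega_t\chi_t\kappa_{t+1}=1$, the center $z_{t+1}$ is admissible, so the first summand is
positive. It is also local. The second summand is an affine function that is nonnegative on $Q_H$,
evaluated at a point of $Q_H$. By Remark~\ref{rem:rules}, the first term of \eqref{eq:split} is
$\succeq0$.

By \eqref{eq:change}, the second term is a sum of $2d+1$ expressions
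\[
\gamma_i(\ell)\,(\tau_{t,i}-\tau_{t,i}^*)\,u_i .
\]
Here $|\gamma_i|\le\rho\lambda_t$, and $u_i$ is a local kernel with $|u_i|\le1$ that vanishes where
$\omega_t=0$. We may therefore clamp $\tau_{t,i}$ to $[-R-1,R+1]$ without changing the expression.
The clamped function is logspace in the two centers. After rescaling it to $[0,1]$,
Lemma~\ref{lem:gadget} bounds the expression from below by $-\poly(n)\lambda_t(e_t+e_{t+1})$.
Adding the bounds proves the lemma.
\end{proof}

\subsection{Tracing wrong centers to a coarser level}

\begin{lemma}[Wrong centers]\label{lem:lookback}
We have $e_t=0$ for $t\le L$, and
\[
e_t\preceq s\,(\kappa_{t-L}+e_{t-L})\qquad\text{for }L<t\le T .
\]
\end{lemma}

\begin{proof}
If $0\le t-j\le L$, Lemma~\ref{lem:growth} and the choice of $M$ give
\begin{equation}\label{eq:one-cell}
z_j^*+B_jQ_\rho\subset z_t^*+B_tQ_{M/4}.
\end{equation}
For $j=0$ the left side contains $\Omega$. This proves the first assertion.

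Now let $j=t-L$. Fix a bit position $i$, and let $\sigma$ be the $i$th bit of the code of $z_t^*$.
For $z\in B_j\Z^d$, let $\pi(z)$ indicate that $z+B_jQ_\rho$ lies in a single cell of level $t$ and
that the center of this cell has $i$th bit $\sigma$. Given $\sigma$ and the two labels, this is a
logspace test, since it suffices to decode the $2^d$ vertices of the box. By \eqref{eq:one-cell},
$\pi(z_j^*)=1$.

If $\chi_j=1$, then $x\in z_j+B_jQ_\rho$. Hence, pointwise,
\[
[\text{bit $i$ of }z_t\text{ differs from }\sigma]\le\kappa_j+1-\pi(z_j).
\]
Both sides depend on $\ell$ only through $\sigma$ and two labels, so this also holds with $\preceq$.
Lemma~\ref{lem:gadget} gives $1-\pi(z_j)\preceq\poly(n)\,e_j$. Sum over the $q$ bit positions.
\end{proof}

\subsection{The terminal readout}

Exactness requires one more hypothesis.
\begin{enumerate}[label=(H\arabic*),start=4]
\item We have $\tilde f=f$, and $h=0$ on $z_T^*+B_TQ_1$ for every $\ell\in\cL$.
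\end{enumerate}

\begin{lemma}[Exact terminal readout]\label{lem:terminal}
Under \textup{(H4)}, we have $\chi_TS_T\succeq-s\lambda_Te_T$.
\end{lemma}

\begin{proof}
Here $I_{T,z_T^*}=\ell$. Thus $\beta_T=\bar\beta_T=0$, $r_T=0$, and $S_T=y_T$ is local. Let $\pi(z)$
indicate that $u_{T,z}$ vanishes on $\{-1,0,1\}^d$. This is a logspace test, and $\pi(z_T^*)=1$.

If $\pi(z)=1$, then the convex function $u_{T,z}$ is nonpositive on $Q_1$ and vanishes at the origin.
It is therefore nonnegative everywhere. This gives the pointwise inequality
\[
\chi_Ty_T\ge-6\rho\lambda_T\bigl(1-\pi(z_T)\bigr)
\]
between local kernels. Apply Lemma~\ref{lem:gadget} to $\pi$.
\end{proof}

\subsection{Absorption and the section theorem}

\begin{theorem}[Section theorem]\label{thm:section}
Under \textup{(H1)--(H3)}, we have $h+7\rho\lambda_T\succeq0$ for all large $n$. If \textup{(H4)}
also holds, then $h\succeq0$ for all large $n$.
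\end{theorem}

\begin{proof}
Choose the least $L$ with $2^L\ge16s^2$. This is possible because $s$ does not depend on $L$, and it
gives $L=O(\log n)$. Put
\[
\mathsf K=\sum_{t=0}^T\lambda_t\kappa_t,\qquad \mathsf E=\sum_{t=0}^T\lambda_te_t .
\]
Lemma~\ref{lem:lookback} gives $\mathsf E\preceq s2^{-L}(\mathsf K+\mathsf E)$. Since
$\mathsf E\succeq0$ and $s2^{-L}\le\frac12$, we obtain $\frac12\mathsf E\preceq s2^{-L}\mathsf K$.
Hence
\begin{equation}\label{eq:absorb}
\tfrac12\mathsf K\succeq4s\,\mathsf E .
\end{equation}

At level zero the decoded center is the true one. So $S_0=h$, and $y_0\le2\lambda_0$ by (H1) and
\eqref{eq:residual}. Thus $\kappa_0=0$, and
\[
\sum_{t<T}\lambda_{t+1}(\kappa_{t+1}-\kappa_t)=\tfrac12\mathsf K+\tfrac12\lambda_T\kappa_T,
\qquad
\sum_{t<T}\lambda_t(e_t+e_{t+1})\preceq3\mathsf E .
\]
Summing Lemma~\ref{lem:step} over $t$ and using \eqref{eq:absorb}, we find
\[
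h\succeq\chi_TS_T+\tfrac12\mathsf K-3s\,\mathsf E\succeq\chi_TS_T+s\,\mathsf E .
\]
The first assertion now follows from \eqref{eq:crude}, and the second from
Lemma~\ref{lem:terminal}. Only polynomially many relations were added, each with polynomially many
terms.
\end{proof}

In the applications, the finitely many remaining values of $n$ affect only the constants.

\section{Polyhedral functions and refinement iterates}\label{sec:refinement}

\subsection{Sections with few crease directions}

Let $\mathcal N$ contain a normal vector for each crease of a convex $\CPwL$ function $h$ and for
each facet of its domain $\Omega$. Then $\mathcal N$ spans $\R^d$. For every $d-1$ independent
vectors of $\mathcal N$, choose a nonzero vector orthogonal to them, and let $\mathcal E$ be the set
of chosen vectors. For $d=1$ take $\mathcal E=\{1\}$. The following argument uses conformal sums, as
in convex integer optimization~\cite{MSW}.

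\begin{lemma}[Shapes of sections]\label{lem:shapes}
Suppose that $\min_\Omega h=0$ and that $K=\{h\le\lambda\}$ has nonempty interior, where
$\lambda\ge0$. Then
\[
z+BQ_1\subset K\subset z+BQ_{6d^2+2}
\]
for some invertible $B$ with columns of the form $\pm2^ke$, where $k\in\Z$ and $e\in\mathcal E$, and
some $z\in B\Z^d$.
\end{lemma}

\begin{proof}
Let $h(a)=0$, and let $U$ be the compact set of multiples $u$ of vectors in $\mathcal E$ such that
$a+u\in K$. We first show that, for $x\in K$, the vector $x-a$ is a sum of at most $d$ elements of
$U$.

Choose signs $\sigma_\nu$ with $\sigma_\nu\,\nu\cdot(x-a)\ge0$ for $\nu\in\mathcal N$. The cone
defined by all the inequalities $\sigma_\nu\,\nu\cdot u\ge0$ is pointed, and its extreme rays are
parallel to vectors of $\mathcal E$. So $x-a$ is a sum of at most $d$ vectors on these rays. Let $u$
be one of them, and put $v=x-a-u$. Then $(\nu\cdot u)(\nu\cdot v)\ge0$ for all $\nu\in\mathcal N$.
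On the parallelogram $a+[0,1]u+[0,1]v$, each functional $\nu$ stays between its values at $a$ and
$x$. Hence the parallelogram lies in $\Omega$.

In the interior of $\Omega$, the distributional Hessian of $h$ is $\sum_\nu\nu\nu^\top\mu_\nu$ with
nonnegative measures $\mu_\nu$. Thus $\partial_u\partial_vh\ge0$. Contract the parallelogram slightly
toward an interior point, integrate a mollification over it, and pass to the limit. This gives
\[
h(x)+h(a)\ge h(a+u)+h(a+v).
\]
Therefore $h(a+u)\le\lambda$, that is, $u\in U$.

Choose a matrix $W$ with columns in $U$ and maximal $|\det W|$. It is invertible because $K$ has
interior. Cramer's rule gives $U\subset WQ_1$. By convexity and the preceding step,
\[
a+W[0,1/d]^d\subset K\subset a+WQ_d .
\]
Divide each column of $W$ by a number in $[3d,6d)$ so that it takes the form $\pm2^ke$, and call the
result $B$. Then $a+B[0,3]^d\subset K\subset a+BQ_{6d^2}$. Take for $z$ a point of $B\Z^d$ in
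$a+B[1,2]^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\cL$ be the set of affine pieces of $f=f_n$. By (i) and (ii), we can take $\mathcal N$ and
$\mathcal E$ to consist of polynomially many short rational vectors. Membership in $\Omega$ is
logspace, so (H2) holds with $\tilde f=f$.

The vertices of the epigraph have short coordinates, by Cramer's rule. Hence there is
$b\le\poly(n)$ such that, for every $\ell\in\cL$, the following hold: $\Omega\subset Q_{2^b}$ and
$h\le2^b$ on $\Omega$; the cell $Z=\{h=0\}$ has volume at least $2^{-b}$; and at each vertex either
$h=0$ or $h\ge2^{-b}$.

Every section lies between $Z$ and $\Omega$. For the matrices of Lemma~\ref{lem:shapes}, the columns
are therefore at most $2^{\poly(n)}$ long, and $|\det B|\ge2^{-\poly(n)}$. It follows that all their
exponents satisfy $|k|\le\poly(n)$. So these matrices belong to one set $\cB$ of polynomially many
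short matrices, which does not depend on $\ell$ or $\lambda$.

Apply the lemma with $\lambda=\lambda_t$ at the levels $t<T$, and with $\lambda=0$ at level $T$. If
$x\in K_T$, write $(x,f(x))$ as a convex combination of vertices. Those outside $Z$ have total weight
at most $2^{b-m}$. Hence $x$ is within $2^{2b+1-m}$ of $Z$. For a sufficiently large polynomial
$m\ge b$, this gives \eqref{eq:boxes} at level $T$ as well, with $R=6d^2+3$. Now (H1)--(H4) hold.
Theorem~\ref{thm:section} and Lemma~\ref{lem:lp} complete the proof.
\end{proof}

\subsection{The cascade in logarithmic space}

Fix a finite set $J\subset\Z^d$ containing the mask support, and write $V_c$ for the operator with
mask $c\in\R^J$.

\begin{lemma}[Logspace cascade]\label{lem:cascade}
Let $\varphi$ be a fixed compactly supported $\CPwL$ function with rational knots and rational nodal
values. Then $(c,x)\mapsto(V_c^n\varphi)(x)$ is logspace for $c\in\Z^J$ and $x\in\Q^d$.
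\end{lemma}

\begin{proof}
Since $A$ is expansive, all the functions $V_c^i\varphi$ are supported in one bounded set. Choose a
finite $I\subset\Z^d$ such that $[0,1)^d+I$ contains this set. Put
\[
k_i=\lfloor A^ix\rfloor,\qquad x_i=A^ix-k_i,\qquad q_i=k_i-Ak_{i-1}.
\]
Then $Ax_{i-1}=x_i+q_i$. Substitution into the definition of $V_c$ gives the usual cascade identity
\[
\bigl(V_c^n\varphi(x_0+\mu)\bigr)_{\mu\in I}
=T_{q_1}\cdots T_{q_n}\bigl(\varphi(x_n+\mu)\bigr)_{\mu\in I},
\qquad (T_q)_{\mu\nu}=c_{q+A\mu-\nu}.
\]
The desired value is the entry $\mu=k_0$, or zero if $k_0\notin I$.

A product of at most $n$ integer matrices of fixed order with short entries is logspace. Indeed,
modulo a prime with $O(\log n)$ bits, the running product fits in the work space. Polynomially many
such primes determine the result, and Chinese remainder conversion is logspace. Apply this first to
the powers $A^i$, to obtain $q_i$ and $x_n$, and then to $T_{q_1}\cdots T_{q_n}$.
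\end{proof}

\subsection{Proof of the main theorem}

It remains to pass from rational to real data without losing convexity.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Expand $g$ in the nodal hat functions of its triangulation. The iterate $V_c^ng$ is a polynomial in
$c$ of degree at most $n$ in each variable. Lagrange interpolation on $\{0,\dots,n\}^J$ therefore
gives
\begin{equation}\label{eq:expansion}
f_n=\sum_{i=1}^N\theta_iF_i,\qquad N\le\poly(n),\qquad |\theta_i|\le2^{\poly(n)} .
\end{equation}
Here the $\theta_i$ are real, and each $F_i$ is a fixed integer translate of some $V_{c'}^n\varphi$,
with $c'\in\{0,\dots,n\}^J$ and $\varphi$ a hat function. The $F_i$ have short rational affine
pieces, and they are logspace by Lemma~\ref{lem:cascade}.

The facets of the triangulation lie in finitely many hyperplanes $\nu\cdot x=b$ with integer $\nu$
and $b$. Consequently all the $F_i$ are affine on the cells into which $\Omega$ is cut by the
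hyperplanes $\nu\cdot A^nx\in\Z$. These hyperplanes have boundedly many directions.

A combination $\sum_i\vartheta_iF_i$ is convex on $\Omega$ exactly when its normal derivative has a
nonnegative jump across each interior wall. These conditions define a polyhedral cone
$\mathcal C\subset\R^N$. There may be exponentially many inequalities, but each has short rational
coefficients. Such a cone is generated by vectors whose bit length is polynomial in $N$ and in the
largest bit length of an inequality \cite[Theorem~10.2]{Sch}.

If $f_n$ is convex, then $\theta\in\mathcal C$. By Carath\'eodory's theorem,
\[
f_n=\sum_{j=1}^N\gamma_j\widehat F_j,\qquad \gamma_j\ge0,
\]
where each $\widehat F_j$ is convex and is a combination of the $F_i$ with short rational
coefficients. Taking these coefficients as advice, we see that the $\widehat F_j$ satisfy the
hypotheses of Theorem~\ref{thm:general}, with bounds uniform in $j$. Apply that theorem to the
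sequence that maximizes $\lp(\widehat F_j)$ for each $n$. Then
$\lp(f_n)\le\sum_j\lp(\widehat F_j)\le\poly(n)$.
\end{proof}

\section{Polygons, limits, and the role of the hypotheses}\label{sec:further}

\subsection{Polygons}

\begin{proof}[Proof of Corollary~\ref{cor:polygons}]
For (i), apply Theorem~\ref{thm:general} with $d=1$ to the lower boundary function and to the
negative of the upper one. Intersect the resulting epigraph and hypograph.

For (ii), suppose that $\mathsf C\subset\mathsf L/\poly$. Then membership in $P_n$ has
polynomial-size circuits. Take a leftmost and a rightmost vertex as advice. The chord joining them
supplies a point of $P_n$ over each abscissa. Bisection and continued fractions then recover the two
boundary values, which are short rationals. So the boundary functions have polynomial-size circuits.
Circuit evaluation belongs to $\mathsf P\subset\mathsf L/\poly$, so they are logspace, and (i)
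applies.
\end{proof}

\subsection{Convex limits}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\cL$ consist of the supporting affine functions at interior points $a$ of $\Omega$. Their slopes
are bounded, and their supremum is $f$ on $\Omega$. With $m=n+O(1)$, (H1) and (H2) hold.

We claim that each $K_t$ contains a cube of some side $\sigma\ge c2^{-m}$ and has diameter at most
$C\sigma$. For $d=1$ this follows from the Lipschitz bound. In the other case,
$\mu|x-a|^2\le h(x)\le\mu^{-1}|x-a|^2$ for a fixed $\mu>0$. So $K_t$ contains $a+\theta(\Omega-a)$
with $\theta$ comparable to $\min\{1,\sqrt{\lambda_t}\}$, and has diameter $O(\theta)$. This proves
the claim.

Taking $B_t=2^kI$ with $\sigma/6<2^k\le\sigma/3$ gives (H3), with $R$ independent of $m$. Increase
$m$ by a constant so that $7\rho2^{-m}\le2^{-n}$. Then apply Theorem~\ref{thm:section} and
Lemma~\ref{lem:lp}.

For the last assertion, an iterate of order $O(n)$ is within $2^{-n-1}$ of the limit. Expand it as in
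\eqref{eq:expansion}, and store the $\theta_i$ to polynomially many bits as advice.
\end{proof}

\subsection{A geometric hypothesis is needed}

The lattice polygons of~\cite{FRT} show that condition (iii) cannot be removed from
Theorem~\ref{thm:general}. The next example shows that computability alone does not suffice in
Theorem~\ref{thm:approx}. We include it to delimit that theorem and make no priority claim for it.

Let $f(X)$ be the largest eigenvalue of a symmetric $8\times8$ matrix with entries in $[-1,1]$. This
function is convex and Lipschitz on a cube in $\R^{36}$. It is logspace approximable, because the
roots of rational polynomials of fixed degree can be approximated in uniform
$\mathsf{TC}^0$~\cite{Jer}.

\begin{proposition}\label{prop:lower}
If $f-\varepsilon\le\hat f\le f$ and $\varepsilon>0$ is sufficiently small, then
$\lp(\hat f)\ge\varepsilon^{-1/11}$.
\end{proposition}

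\begin{proof}
For unit vectors $\mathbf u$, the inequality $y\ge\mathbf u^\top X\mathbf u-\varepsilon$ holds on the
epigraph of $\hat f$, which contains the graph of $f$. By Farkas' lemma,
$f(X)-\mathbf u^\top X\mathbf u+\varepsilon$ has a nonnegative factorization with
$r=\lp(\hat f)+O(1)$ terms. The factors can be chosen semialgebraic, hence measurable.

Take $X=-\mathbf v\mathbf v^\top$, where $\mathbf u$ and $\mathbf v$ are the unit vectors along
$(u,a,1)$ and $(v,-1,-b)$. Here $u,v\in[0,1]^6$, $a\in[-1,6]$, and $b\in[0,1]$. Multiplying by the
squared Euclidean lengths $\alpha(u,a)$ and $\beta(v,b)$ of these two vectors gives
\[
(u\cdot v-a-b)^2+\varepsilon\alpha\beta=\sum_{i=1}^r\varphi_i(u,a)\,\psi_i(v,b).
\]
Normalize the nonzero factors by $\sup\psi_i=1$, so that $\varphi_i\le C$. Extend $\varphi_i$ by
zero, and put $F_i(v,t)=\int\varphi_i(u,u\cdot v-t)\,du$. For $v\in[0,1]^6$ and $t,b\in[0,1]$, we
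obtain
\begin{equation}\label{eq:averaged}
(t-b)^2+\varepsilon\gamma(v,t)\beta(v,b)=\sum_iF_i(v,t)\,\psi_i(v,b),
\end{equation}
where $\gamma$ is bounded and is a convex quadratic in $t$.

The Fourier transform of $F_i$ in $t$ is
$\int e^{-\mathrm i\omega u\cdot v}\hat\varphi_i(u,-\omega)\,du$. Plancherel's theorem in
$v\in\R^6$ produces a factor $|\omega|^{-6}$, so
$\|\partial_t^3F_i\|_{L^2(\R^7)}\le C\|\varphi_i\|_{L^2}\le C$. Fix $v\in[0,1]^6$ with
$\sum_i\|\partial_t^3F_i(v,\cdot)\|_{L^2}^2\le Cr$, and suppress it from the notation. Each $F_i$ is
supported in $[-6,7]$. It has a nonnegative $C^2$ representative satisfying
\[
|F_i''|\le C\sqrt r,\qquad |F_i''(t)-F_i''(t')|\le C\sqrt{r|t-t'|},
\]
and \eqref{eq:averaged} holds for these representatives by continuity.

Evaluate \eqref{eq:averaged} and its second $t$-derivative at $t=b\in(0,1)$. This gives
$\sum F_i(b)\psi_i(b)\le C\varepsilon$ and $\sum F_i''(b)\psi_i(b)\ge2$. For some $i$ we thus have
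$F_i''(b)\psi_i(b)\ge2/r$, and consequently
\begin{equation}\label{eq:near-zero}
F_i''(b)\ge2/r,\qquad F_i(b)\le C\varepsilon r^{3/2}.
\end{equation}
Divide $[0,1]$ into $O(r^3)$ intervals on which every $F_i''$ varies by at most $1/r$. If an interval
contains a point satisfying \eqref{eq:near-zero}, then $F_i''\ge1/r$ on that interval. Since
$F_i\ge0$, any two such points in it are within $C(\varepsilon r^{5/2})^{1/2}$ of each other. Summing
over the intervals and over $i$ gives $1\le Cr^{21/4}\varepsilon^{1/2}$. Hence
$r\ge c\,\varepsilon^{-2/21}$, and $2/21>1/11$.
\end{proof}

\section{Conclusions and outlook}\label{sec:conclusions}

Convex lattice refinement iterates with rational knots have exact linear programs of polynomial size
in every fixed dimension. Refinement enters the proof through only two facts: the cascade can be
evaluated in logarithmic space, and its creases have few directions. Convexity supplies the remaining
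structure through the nested sections.

Three questions remain. First, a program with $r$ inequalities has at most $2^r$ faces, so the
example in the introduction requires size $\Omega(n)$. We do not know whether $O(n)$ always suffices
in Theorem~\ref{thm:main}, as it does for ReLU networks. Second, we do not know whether
polynomial-size circuits can replace branching programs in Theorem~\ref{thm:general}. A gate-by-gate
version of Lemma~\ref{lem:gadget} loses an exponential factor, whereas our argument absorbs only a
polynomial one. Third, the geometric hypothesis in Theorem~\ref{thm:approx} is unnecessary for $d=1$
and cannot be dropped for $d=36$. The threshold is not determined here, and the planar case is the
first to examine.

\end{document}
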